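\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbb{A}}
\newcommand{\hA}{\widehat{\mathbb{A}}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\blam}{{\bm{\lambda}}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{Saturation of one-parameter regularization in polynomial functional regression and its removal by multiparameter aggregation}
\author{Claude}
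\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments suggest that polynomial functional regression benefits from using one regularization parameter per degree and aggregating the resulting models. We prove that the benefit is a power of the sample size $N$, and that neither ingredient achieves it fully on its own. Consider a predictor with independent, symmetric and bounded scores, whose covariance eigenvalues decay like $j^{-\alpha}$, and a model of degree $p\ge2$. For every smooth target with a nonzero term of degree at most $p-2$, one-parameter spectral regularization saturates at the rate $N^{-(4\alpha-1)/(4\alpha+1)}$. This holds whatever the qualification, and even after optimal aggregation. Multiparameter Tikhonov regularization is faster by a power of $N$, but saturates as well. Its aggregation does not saturate: it attains the minimax rate, including the logarithmic factor, simultaneously for all orders of smoothness. For quadratic and cubic models, linear aggregation over a grid of parameters suffices. For arbitrary degree, we aggregate one degree at a time.
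\end{abstract}

\section{Introduction}

In functional data analysis one often has to predict a scalar response from a curve or an image \cite{RS}. If the dependence is linear, the optimal rates of prediction are known and are attained by regularized least squares and projection methods \cite{CY,CJ}. Polynomial functional regression (PFR) adds interactions of order up to $p$ between the values of the curve \cite{YM}. Holzleitner and Pereverzyev \cite{HP} wrote PFR as a linear ill-posed equation $\A u=Y$ and analyzed general one-parameter regularization schemes for it. As in kernel regression \cite{BPR,CdV}, such bounds improve when the solution satisfies a stronger source condition with respect to $\A^*\A$, provided that the scheme has enough qualification. This is the reason for preferring iterated Tikhonov regularization to the ordinary one.

Gizewski, Holzleitner, Mayer-Suess, Pereverzyev Jr.\ and Pereverzyev \cite{GHMPP} proposed to give each degree its own parameter, and to combine the multiparameter (MP) models from a grid by the linear functional strategy of \cite{CPX}. They reported numerical gains from both steps. Their theorem compares the computed aggregate with the best linear combination of the given models. It leaves open how good that combination is, and whether it can do anything that a well-chosen one-parameter scheme cannot. The results on MP regularization known to us, see \cite[Chapter 3]{LP} and \cite{GLS}, do not settle this, since they recover orders of convergence that are also available with one parameter.

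The answer depends on a feature of PFR that has no counterpart in the centered linear model. Let $X$ have independent coordinates $X_j$ with mean zero and variances $\mu_j$. If $u=\A^*G$ for a square integrable $G$, then the intercept of $u$ is $u_0=\E G$, and the coefficient of $X_j^2$ is
\[
\E(GX_j^2)=\mu_j\,(u_0+o(1)),\qquad j\to\infty .
\]
Thus a standard source condition ties the high frequencies of the quadratic term to the intercept, and in the same way the term of degree $l+2$ to that of degree $l$. A smooth target has no reason to obey this relation. Even a nonzero constant violates it. Consequently, a one-parameter method produces spurious high-frequency terms while it fits the low degrees.

This differs from the usual saturation effect \cite{LZL,LGSL}, which is caused by the finite qualification of a filter and disappears when the filter is improved. It is also invisible in the order of the eigenvalues of $\A^*\A$. For Gaussian inputs, the relation of the spectra of polynomial kernels to products of covariance eigenvalues is studied in \cite{WL}, and an approximation of the eigenfunctions by Hermite polynomials in \cite{KTLS}. Our lower bound comes from the small discrepancy between eigenfunctions and orthogonal polynomials.

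Suppose that $\mu_j\asymp j^{-\alpha}$ with $\alpha>1$, and that the coefficient functions have smoothness $s$ with respect to the covariance of $X$. Our main findings are the following.
\begin{itemize}
\item Let $s\ge1/2$, and let some coefficient of degree at most $p-2$ be nonzero. Then the best rate of one-parameter regularization is $N^{-(4\alpha-1)/(4\alpha+1)+o(1)}$. The lower bound holds for each such target. It covers iterated Tikhonov regularization, gradient descent, spectral cut-off, and all linear combinations of $N^{o(1)}$ Tikhonov models. Ordinary Tikhonov regularization already attains it.
\item For every $p\ge2$, MP Tikhonov regularization improves this rate by a power of $N$. But no single MP model is more accurate than $N^{-2\alpha/(2\alpha+1)}$ when the target has degree $p$.
\item Aggregation of MP models attains the minimax rate
\[
\bigl(N^{-1}\log^{p-1}N\bigr)^{(2s+1)\alpha/((2s+1)\alpha+1)}
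\]
for all $s\ge0$, without knowledge of $s$, $\alpha$ or the covariance. For $p\le3$ the procedure is a stabilized hold-out version of the one in \cite{GHMPP}. For general $p$ we introduce a degree-wise aggregation, whose analysis does not need independent scores.
\end{itemize}

The upper bounds use three classical ideas. These are the extrapolation of Tikhonov approximations \cite{GK,HPR}, the passage from Volterra to Wiener expansions (see \cite{FS}), and the undersmoothing of a nuisance component \cite{Rice}. The logarithmic factor in the minimax rate is of the kind familiar from tensor product models \cite{Lin}.

Section \ref{sec:setting} contains the setting and auxiliary estimates. Sections \ref{sec:one} and \ref{sec:multi} treat one-parameter and MP regularization. Section \ref{sec:agg} is devoted to aggregation, and Section \ref{sec:toy} to an example.

\section{Setting}\label{sec:setting}

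\subsection{Overall setting and assumptions}

Fix $p\ge2$ and $\mathbb I\subset\Real^d$. Let $L^2_0=\Real$, let $L^2_l$ be the space of symmetric square integrable functions on $\mathbb I^l$, and put $\LL=\bigoplus_{l=0}^pL^2_l$. Only symmetric coefficients are identifiable, and all approximations below are symmetric. With $\Phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes p})$, the polynomial associated with $u=(u_0,\dots,u_p)$ is
\[
(\A u)(x)=\ip{u,\Phi(x)}=u_0+\sum_{l=1}^p\int_{\mathbb I^l}u_l(t_1,\dots,t_l)\prod_{i=1}^lx(t_i)\,dt_i .
\]
We regard $\A$ as an operator from $\LL$ to $L^2(\mathbb P_X)$ and write $T=\A^*\A$.

\begin{assumption}\label{ass:X}
The predictor is $X=\sum_{j\ge1}\sqrt{\mu_j}\,\xi_j\e_j$, where $(\e_j)$ is an orthonormal basis of $L^2(\mathbb I)$. The $\xi_j$ are i.i.d., symmetric and bounded, have variance one, and take more than $p$ values. For some $\alpha>1$,
\[
\mu_j\asymp j^{-\alpha},\qquad 0\le\mu_j-\mu_{j+1}\le Cj^{-\alpha-1}.
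\]
\end{assumption}

In particular $\norm X\le\kappa$ for some $\kappa$, as assumed in \cite{GHMPP,HP}. The basis, the eigenvalues and the law of the scores are unknown to the learner.

\begin{assumption}\label{ass:noise}
The response is $Y=(\A u^+)(X)+\varepsilon$, where $u^+\in\LL$, and $\varepsilon$ is independent of $X$ and centered Gaussian with variance $\sigma^2>0$.
\end{assumption}

Gaussianity is needed only in the lower bounds. The upper bounds use just the mean and the variance of $\varepsilon$. Both assumptions are in force unless we say otherwise.

We observe $N$ independent copies of $(X,Y)$. Equip $\Real^N$ with the inner product $N^{-1}\sum_ia_ib_i$. Let $\hA:\LL\to\Real^N$ evaluate a polynomial at the observed curves, and put $\hT=\hA^*\hA$. The vector of responses is $y=\hA u^++\bm\varepsilon$. Restrictions to degree $l$ are denoted by $\A_l$ and $\hA_l$. For $\blam=(\lambda_0,\dots,\lambda_p)$, let $\Lambda$ multiply the component of degree $l$ by $\lambda_l$. The MP model of \cite{GHMPP} minimizes
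\begin{equation}\label{eq:mp}
\norm{y-\hA u}^2+\sum_{l=0}^p\lambda_l\norm{u_l}^2 .
\end{equation}
For positive parameters, this model and its population version are
\[
u^N_\blam=(\hT+\Lambda)^{-1}\hA^*y,\qquad u_\blam=(T+\Lambda)^{-1}Tu^+ .
\]

We use multi-indices $\nu=(\nu_1,\nu_2,\dots)$ with $|\nu|\le p$. We write $\mu^\nu=\prod_j\mu_j^{\nu_j}$ and denote the $j$-th unit multi-index by $\iota_j$. The normalized symmetric products $\e_\nu$ of the $\e_j$ form an orthonormal basis of $\LL$, and
\[
\A\e_\nu=n_\nu\mu^{\nu/2}\xi^\nu,\qquad n_\nu=\sqrt{|\nu|!/\nu!}\in[1,\sqrt{p!}] .
\]
With $u_\nu=\ip{u,\e_\nu}$, smoothness is measured by
\[
|u|_s^2=\sum_\nu(\mu^\nu)^{-2s}u_\nu^2,\qquad s\ge0 .
\]
If $\Gamma$ is the covariance operator of $X$, then $|u|_s\le1$ means that $u_l=(\Gamma^{\otimes l})^sv_l$ with $\norm v\le1$. This is the usual source condition of the linear model, imposed in each variable. For a trigonometric basis on an interval it is mixed Sobolev smoothness of order $\alpha s$. A target with finitely many nonzero $u_\nu$ has $|u|_s<\infty$ for every $s$.

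Put $L=\log N$, $\lambda_*=L^2/N$ and $\norm u_{[t]}^2=\norm{\A u}^2+t\norm u^2$. With $\mathcal E(u)=\E(Y-(\A u)(X))^2$, we measure the error by
\[
\err(u)=\norm{u-u^+}_{[\lambda_*]}^2=\mathcal E(u)-\mathcal E(u^+)+\lambda_*\norm{u-u^+}^2 .
\]
Upper bounds for $\err$ are upper bounds for the excess risk. Our lower bounds for $\err$ are lower bounds for the excess risk of all approximations with norm $N^{o(1)}$, since the last term is then negligible. In particular, they apply to the uniformly bounded models considered in \cite{GHMPP}.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $p$, $\sigma$, the law of $X$, the smoothness, the order of extrapolation and the confidence level. In Sections \ref{sec:one} and \ref{sec:multi} they may also depend on $u^+$. The sample size is always taken sufficiently large.

\subsection{Factorization and related auxiliary estimates}

The number of $l$-tuples of positive integers with product at most $M$ has order $M\log^{l-1}M$. The same is true for tuples with distinct entries. Call $\nu$ \emph{square-free} if all $\nu_j\le1$. For small $t$ we obtain
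\begin{equation}\label{eq:count}
\#\{\nu\text{ square-free}:|\nu|=p,\ \mu^\nu\ge t\}\asymp t^{-1/\alpha}\log^{p-1}(1/t).
\end{equation}
Summation over dyadic ranges of $\mu^\nu$ gives, for $0<t\le1/2$,
\begin{equation}\label{eq:dim}
\mathcal N(t):=\sum_\nu\frac{\mu^\nu}{\mu^\nu+t}\lesssim t^{-1/\alpha}\log^{p-1}\frac1t,
\qquad
\sum_\nu\frac{\mu^{2\nu}}{\mu^{2\nu}+t}\lesssim t^{-1/(2\alpha)}\log^{p}\frac1t .
\end{equation}

\begin{lemma}\label{lem:factor}
We have $T=U^*SU$, where $S$ is diagonal in the basis $(\e_\nu)$ with entries $S_\nu\asymp\mu^\nu$. The matrices of $U$ and $U^{-1}$ have unit diagonal. Their only nonzero entries are in positions $(\nu,\nu+2\beta)$, and these are $O(\mu^\beta)$. Both operators are bounded in each norm $|\cdot|_s$. If $0<\lambda_0\le\dots\le\lambda_p$, then
\begin{equation}\label{eq:order}
(T+\Lambda)^{-1}\preceq C\,U^{-1}(S+\Lambda)^{-1}(U^{-1})^*,
\qquad
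\tr T(T+\Lambda)^{-1}\lesssim1+\mathcal N(\lambda_1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi_0,\dots,\pi_p$ be the monic orthogonal polynomials of $\xi_1$. They have nonzero norms, and $\pi_k$ has the parity of $k$. The functions
\[
W\e_\nu=n_\nu\mu^{\nu/2}\prod_j\pi_{\nu_j}(\xi_j)
\]
are orthogonal, so $S=W^*W$ is as claimed. Expanding powers in the $\pi_k$ gives $\A=WU$ with entries of the stated form. Expanding the $\pi_k$ in powers gives $U^{-1}$.

Since $\sum_\beta\mu^{2\beta}<\infty$, we have $(Uu)_\nu^2\lesssim\sum_\beta u_{\nu+2\beta}^2$. A multi-index has at most $2^p$ representations $\nu+2\beta$, and $\mu^{\nu+2\beta}\lesssim\mu^\nu$. Hence $|Uu|_s\lesssim|u|_s$, and likewise for $U^{-1}$.

Finally, $(Uu)_l$ depends only on $u_l,\dots,u_p$. For increasing parameters this gives $U^*\Lambda U\preceq C\Lambda$, and so $U^*(S+\Lambda)U\preceq C(T+\Lambda)$. Inversion yields the first bound in \eqref{eq:order}. It implies $\tr T(T+\Lambda)^{-1}\lesssim\tr S(S+\Lambda)^{-1}$, which gives the second.
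\end{proof}

By Lemma \ref{lem:factor}, $T$ couples two multi-indices only if they agree modulo $2$. We call the resulting invariant subspaces \emph{parity classes}. A square-free $\nu$ with $|\nu|=p$ is alone in its class, and $T\e_\nu=p!\,\mu^\nu\e_\nu$.

The next estimates are standard and use only $\norm X\le\kappa$. By Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{eq:hs}
\norm{\hT-T}_{\rm HS}\le L/\sqrt N .
\end{equation}
We also use the operator Bernstein inequality with intrinsic dimension \cite{Minsker,FSt} in the following form. For each $t\in[\lambda_*,1]$, with probability at least $1-1/N$,
\begin{equation}\label{eq:bern}
|\ip{(\hT-T)u,v}|\le C\sqrt{\frac{L}{Nt}}\;\norm u_{[t]}\norm v_{[t]}\qquad\text{for all }u,v\in\LL .
\end{equation}
Indeed, after conjugation with $(T+t)^{-1/2}$ the operators $\Phi(X)\otimes\Phi(X)$ have norm at most $C/t$. Their second moment is bounded by $(C/t)T(T+t)^{-1}$, whose intrinsic dimension is at most $C/t$. Taking $t=\lambda_*$ gives
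\begin{equation}\label{eq:equiv}
\tfrac12(T+\lambda_*)\preceq\hT+\lambda_*\preceq2(T+\lambda_*).
\end{equation}

\begin{lemma}\label{lem:sample}
If all $\lambda_l\ge\lambda_*$ and $\norm{u_\blam-u^+}\lesssim1$, then with confidence $1-\delta$
\[
\norm{(T+\Lambda)^{1/2}(u^N_\blam-u_\blam)}^2\lesssim N^{-1}\tr T(T+\Lambda)^{-1}.
\]
\end{lemma}

\begin{proof}
We have $(\hT+\Lambda)(u^N_\blam-u_\blam)=\hA^*(y-\hA u_\blam)-\Lambda u_\blam$. The right hand side is the centered mean of $N$ copies of $(Y-(\A u_\blam)(X))\Phi(X)$, and the scalar factor has bounded conditional second moment. After multiplication by $(T+\Lambda)^{-1/2}$, its expected squared norm is therefore at most $CN^{-1}\tr T(T+\Lambda)^{-1}$. Now use Markov's inequality and the bound $\hT+\Lambda\succeq\frac12(T+\Lambda)$, which follows from \eqref{eq:equiv}.
\end{proof}

\begin{lemma}\label{lem:bias}
If $0<\lambda_0\le\dots\le\lambda_p\le1/2$, then
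\[
\norm{(T+\Lambda)^{1/2}(u_\blam-u^+)}^2\lesssim|u^+|_{1/2}^2
\Bigl(\lambda_p^2+\log^p(1/\lambda_0)\sum_{l=0}^{p-2}\lambda_l^2\lambda_{l+2}^{-1/(2\alpha)}\Bigr).
\]
In particular, for $0<\lambda\le1/2$,
\begin{equation}\label{eq:B}
B_\lambda^2:=\norm{(T+\lambda)^{-1/2}u^+}^2\lesssim|u^+|^2_{1/2}\,\lambda^{-1/(2\alpha)}\log^p(1/\lambda).
\end{equation}
\end{lemma}

\begin{proof}
The left hand side of the first bound equals $\norm{(T+\Lambda)^{-1/2}\Lambda u^+}^2$. By Lemma \ref{lem:factor}, this is at most a constant times
\[
\norm{(S+\Lambda)^{-1/2}(U^{-1})^*\Lambda u^+}^2
\lesssim\sum_\nu\lambda_{|\nu|}^2\frac{(u^+_\nu)^2}{\mu^\nu}
\sum_{\beta:\,|\nu+2\beta|\le p}\frac{\mu^{\nu+2\beta}}{\mu^{\nu+2\beta}+\lambda_{|\nu+2\beta|}} .
\]
The term $\beta=0$ of the inner sum is at most one. Other terms occur only for $|\nu|\le p-2$, and they are at most $C\mu^{2\beta}/(\mu^{2\beta}+\lambda_{|\nu|+2})$. It remains to apply \eqref{eq:dim}. Equal parameters give \eqref{eq:B}.
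\end{proof}

\section{One-parameter regularization}\label{sec:one}

A one-parameter scheme returns $u^N_g=g(\hT)\hA^*y$ for a real filter function $g$. A linear combination of such approximations has the same form. We impose only the following weak condition on $g$.

\begin{definition}
A filter $g$ is \emph{$R$-regular} if, for every $\lambda\in(0,1/2]$, at least one of the $R$ equal subintervals $I$ of $[\lambda,2\lambda]$ admits a number $c_I\in\Real$ with $|tg(t)-c_I|\le|c_I|/3$ for all $t\in I$.
\end{definition}

If $tg(t)$ is increasing and concave on $[0,1]$ and vanishes at zero, then $g$ is $1$-regular. This covers iterated Tikhonov regularization of any order, gradient flow, and Landweber iteration with step size at most one. Spectral cut-off is $2$-regular.

If $\varphi(t)=tg(t)$ is a rational function of degree at most $n$, then $g$ is $36n^2$-regular. To see this for $\varphi\ne0$, cut $[\lambda,2\lambda]$ at the real parts of the zeros and poles of $\varphi$. One piece has length at least $\lambda/(3n)$, and on its middle half $|\varphi'/\varphi|\le24n^2/\lambda$. This half contains one of the $36n^2$ subintervals, and there $\varphi$ varies by a factor of at most $e^{2/3}<2$. Thus the definition covers $n$ steps of conjugate gradients and \emph{every} linear combination of $n$ Tikhonov models.

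\begin{theorem}\label{thm:one}
Let $|u^+|_{1/2}<\infty$ and $(u_0^+,\dots,u^+_{p-2})\ne0$, and let $R=N^{o(1)}$. With probability tending to one, all $R$-regular filters $g$ satisfy
\[
\err(u_g^N)\gtrsim\frac{N^{-(4\alpha-1)/(4\alpha+1)}}{R^2L^{p+1}},
\qquad
\norm{u_g^N-u^+}^2\gtrsim\frac{N^{-(2\alpha-1)/(4\alpha+1)}}{R^2L^{p+1}} .
\]
With confidence $1-\delta$, Tikhonov regularization with $\lambda=N^{-2\alpha/(4\alpha+1)}$ attains both powers of $N$ up to a factor $CL^p$.
\end{theorem}

The lower bounds hold for all filters at once. Parameters and aggregation coefficients may therefore be chosen using the data, further samples, or $u^+$ itself.

The proof rests on a lower bound for the spectral measure of $u^+$ on short intervals. For an interval $I$, let $\psi_I$ be the continuous function that vanishes outside $I$, equals one on the middle third of $I$, and is affine on the other two thirds.

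\begin{lemma}\label{lem:spectral}
Let $u^+$ be as in Theorem \ref{thm:one} and put $\vartheta=\min(\alpha-1,1)/(8\alpha)$. For all sufficiently small $\lambda$, all $R\le\lambda^{-\vartheta}$ and each of the $R$ equal subintervals $I$ of $[\lambda,2\lambda]$,
\[
\norm{\psi_I(T)u^+}^2\gtrsim R^{-1}\lambda^{1-1/(2\alpha)} .
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_I$, $f=\A u^+$ and $K=\A\A^*$. The operator $K$ has the kernel $k(\ip{x,x'})$ with $k(t)=1+t+\dots+t^p$.

\emph{Approximate eigenfunctions.} The operator $K'$ with kernel $\frac12k''(\ip{x,x'})$ equals $\A D\A^*$, where $D$ multiplies degree $l\le p-2$ by $\binom{l+2}2$ and annihilates the two highest degrees. By Lemma \ref{lem:factor}, the compact operator $D^{1/2}TD^{1/2}$ is injective on the degrees at most $p-2$. Since $D^{1/2}u^+\ne0$, it has an eigenvector $v$ with eigenvalue $\gamma>0$ and $\ip{D^{1/2}u^+,v}\ne0$. Put $b=D^{1/2}v$ and $G=\A b$. Then
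\[
K'G=\gamma G,\qquad\ip{u^+,b}\ne0 .
\]
The polynomial $G$ is bounded and Lipschitz on the ball of radius $\kappa$.

Let $x^{(j)}$ be $x$ with its $j$-th coordinate set to zero, and define
\[
h_j=\xi_j^2-1,\qquad F_j=G(X^{(j)})\,h_j,\qquad\omega=\E h_j^2>0,\qquad t_j=\omega\gamma\mu_j^2 .
\]
For an independent copy $X'$ we have $\ip{X,X'}=\ip{X^{(j)},X'^{(j)}}+\mu_j\xi_j\xi'_j$. To compute $KF_j$, expand $k$ in powers of the last term. The orders zero and one disappear, since $\E h_j=\E\xi_jh_j=0$. Moreover $\E\xi_j^2h_j=\omega$. Therefore
\[
KF_j=\omega\mu_j^2\xi_j^2\;\E'\Bigl[\tfrac12k''(\ip{X^{(j)},X'^{(j)}})\,G(X'^{(j)})\Bigr]+O(\mu_j^3).
\]
Since $\norm{X-X^{(j)}}\lesssim\sqrt{\mu_j}$, the expectation equals $\gamma G+O(\sqrt{\mu_j})$ uniformly. Writing $\xi_j^2=h_j+1$, we obtain
\begin{equation}\label{eq:quasi}
(K-t_j)F_j=t_j(G+\rho_j),\qquad\norm{\rho_j}_\infty\lesssim\sqrt{\mu_j}.
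\end{equation}
For finitely supported coefficients $a_j$ we also have
\begin{equation}\label{eq:bessel}
\Bigl\|\sum_ja_jF_j\Bigr\|\le\norm G_\infty\Bigl\|\sum_ja_jh_j\Bigr\|+C\sum_j|a_j|\sqrt{\mu_j}\lesssim\Bigl(\sum_ja_j^2\Bigr)^{1/2}.
\end{equation}

\emph{Testing against $F_j$.} Let $J$ be the set of $j$ for which $t_j$ lies in the middle third of $I$. In the range $t_j\asymp\lambda$ we have $j\asymp\lambda^{-1/(2\alpha)}$ and $t_j-t_{j+1}\lesssim\lambda/j$. Hence
\begin{equation}\label{eq:J}
|J|\gtrsim R^{-1}\lambda^{-1/(2\alpha)}\longrightarrow\infty .
\end{equation}
For $j\in J$ put $\chi_j(t)=(\psi(t)-1)/(t-t_j)$, with $\chi_j(t_j)=0$. For $t\le4\lambda$ we have $|\chi_j(t)|\le3R/\lambda$, and for $t>4\lambda$ we have $\chi_j(t)=-1/(t-t_j)$. Thus
\[
|\chi_j(t)|\lesssim\frac R{t+\lambda},\qquad|t\chi_j(t)+1|\lesssim\frac{R\lambda}{t+\lambda},\qquad t\ge0 .
\]
In particular $\norm{\chi_j(K)f}\lesssim RB_\lambda$. Using \eqref{eq:quasi} and $\mu_j\asymp\sqrt\lambda$, we find
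\begin{align*}
t_j^{-1}\ip{\psi(K)f-f,F_j}&=\ip{T\chi_j(T)u^+,b}+\ip{\chi_j(K)f,\rho_j}\\
&=-\ip{u^+,b}+O(R\lambda^{1/2}B_\lambda)+O(R\lambda^{1/4}B_\lambda).
\end{align*}
By \eqref{eq:B}, both remainders are $O(R\lambda^{(\alpha-1)/(4\alpha)}\log^{p/2}(1/\lambda))$, which tends to zero. So $|\ip{\psi(K)f-f,F_j}|\gtrsim\lambda$ for every $j\in J$.

\emph{The contribution of $f$.} Write $f=Ww$ with $w=Uu^+$. Since $h_j=\pi_2(\xi_j)$, the function $F_j$ is orthogonal to $W\e_\nu$ unless $\nu_j=2$. In that case $\mu^\nu\lesssim\mu_j^2$. Consequently,
\[
\sum_{j\in J}\ip{f,F_j}^2\lesssim\sum_{j\in J}\sum_{\nu:\,\nu_j=2}\mu^\nu w_\nu^2\lesssim\lambda^2|w|_{1/2}^2\lesssim\lambda^2 .
\]
Because $|J|\to\infty$, we conclude that $\sum_{j\in J}\ip{\psi(K)f,F_j}^2\gtrsim\lambda^2|J|$. By \eqref{eq:bessel} and duality, $\norm{\psi(K)f}^2\gtrsim\lambda^2|J|$. The claim follows from \eqref{eq:J} and $\norm{\psi(K)f}^2\le2\lambda\norm{\psi(T)u^+}^2$.
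\end{proof}

Before proving the theorem, we note that all these targets have the same smoothness in the sense of the one-parameter theory.

\begin{corollary}
Let $u^+$ be as in Theorem \ref{thm:one} and $r>0$. Then $u^+\in\operatorname{Range}((\A^*\A)^r)$ if and only if $r<\frac12-\frac1{4\alpha}$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:spectral} with $R=1$ and by \eqref{eq:B}, the quantity $\norm{1_{[\lambda,2\lambda)}(T)u^+}^2$ lies between constant multiples of $\lambda^{1-1/(2\alpha)}$ and $\lambda^{1-1/(2\alpha)}\log^p(1/\lambda)$. Multiply by $\lambda^{-2r}$, sum over dyadic $\lambda$, and recall that $T$ is injective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
The statement on Tikhonov regularization follows from Lemmas \ref{lem:factor}--\ref{lem:bias}. For equal parameters they give
\[
\norm{u^N_\blam-u^+}^2_{[\lambda]}\lesssim L^p\bigl(\lambda^{2-1/(2\alpha)}+N^{-1}\lambda^{-1/\alpha}\bigr).
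\]

For the lower bounds put $\lambda=(NRL^{p+1})^{-2\alpha/(4\alpha+1)}$. Note that $\lambda\sqrt N$ grows like a positive power of $N$. We condition on inputs satisfying \eqref{eq:hs} and \eqref{eq:equiv}. Let $I$ be any of the $R$ subintervals of $[\lambda,2\lambda]$, and put $\psi=\psi_I$ and $P=1_I(\hT)$.

\emph{The signal in $I$.} For $t,t'\ge0$ we have $|\psi(t)-\psi(t')|\sqrt{t'+\lambda}\lesssim R\lambda^{-1/2}|t-t'|$, as one sees by treating $t'\le4\lambda$ and $t'>4\lambda$ separately. Comparing matrix entries between an eigenbasis of $\hT$ and an eigenbasis of $T$ gives
\[
\norm{(\psi(\hT)-\psi(T))(T+\lambda)^{1/2}}_{\rm HS}\lesssim R\lambda^{-1/2}\norm{\hT-T}_{\rm HS}.
\]
Hence $\norm{(\psi(\hT)-\psi(T))u^+}\lesssim RLB_\lambda/\sqrt{\lambda N}$. By \eqref{eq:B} and Lemma \ref{lem:spectral}, the ratio of this bound to $\norm{\psi(T)u^+}$ is at most $N^{o(1)}/(\lambda\sqrt N)$, which tends to zero. On the other hand, $\norm{Pu^+}^2\le3\lambda\ip{u^+,(\hT+\lambda)^{-1}u^+}\le6\lambda B_\lambda^2$. Thus
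\begin{equation}\label{eq:signal}
R^{-1}\lambda^{1-1/(2\alpha)}\lesssim\norm{Pu^+}^2\lesssim L^p\lambda^{1-1/(2\alpha)} .
\end{equation}

\emph{The noise in $I$.} The numbers $p!\,\mu_1\cdots\mu_{p-1}\mu_j$, $j\ge p$, are eigenvalues of $T$. As in \eqref{eq:J}, at least $cR^{-1}\lambda^{-1/\alpha}$ of them lie in the middle third of $I$. Since $\norm{\hT-T}<\lambda/(3R)$, Weyl's inequality shows that the rank $m$ of $P$ is at least this number.

The vector $z=\hT^{-1}P\hA^*\bm\varepsilon$ is Gaussian in the range of $P$. The eigenvalues of its covariance lie between $\sigma^2/(2\lambda N)$ and $\sigma^2/(\lambda N)$. Except on an event of probability $e^{-cm}+2e^{-L^2/2}$,
\[
\norm z^2\ge\frac{\sigma^2m}{4\lambda N},\qquad|\ip{z,Pu^+}|\le\frac{\sigma L}{\sqrt{\lambda N}}\norm{Pu^+}.
\]
With probability tending to one, this holds for all $R$ intervals. The choice of $\lambda$ and \eqref{eq:signal} give $\norm z^2\gtrsim L\norm{Pu^+}^2$. Also $m/L^2\to\infty$. So the cosine of the angle between $v=Pu^++z$ and $Pu^+$ tends to zero, uniformly in $I$.

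\emph{Conclusion.} Given an $R$-regular $g$, take the interval $I$ from the definition. Then
\[
Pu_g^N=\hT g(\hT)v=c_I(v+v'),\qquad\norm{v'}\le\norm v/3 .
\]
The cosine of the angle between $v+v'$ and $Pu^+$ is at most $1/2+o(1)$ in absolute value. Therefore $\norm{P(u^N_g-u^+)}\ge\frac12\norm{Pu^+}$, whatever the value of $c_I$. By \eqref{eq:signal} and \eqref{eq:equiv},
\[
\norm{u_g^N-u^+}^2\gtrsim R^{-1}\lambda^{1-1/(2\alpha)},\qquad
\err(u_g^N)\ge\tfrac12\lambda\norm{P(u_g^N-u^+)}^2\gtrsim R^{-1}\lambda^{2-1/(2\alpha)} .
\]
It remains to insert the value of $\lambda$.
\end{proof}

\begin{remark}
For $p=2$ the obstruction comes from the intercept. For $p\ge3$ it cannot be removed by centering the features and responses before filtering: the lower bounds remain valid whenever $(u_1^+,\dots,u^+_{p-2})\ne0$. Indeed, $T$ is then replaced by the covariance of $(X,\dots,X^{\otimes p})$, whose factorization is obtained by deleting the row and column $\nu=0$. The $F_j$ are centered, so \eqref{eq:quasi} holds with $G$ and $\rho_j$ centered. One chooses $b$ with $\sum_{l\ge1}\ip{u_l^+,b_l}\ne0$. The empirical covariance satisfies \eqref{eq:hs} and \eqref{eq:equiv} up to constants, and the rest of the proof is unchanged.
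\end{remark}

\section{Multiparameter regularization}\label{sec:multi}

In Lemma \ref{lem:bias}, the factor $\lambda_{l+2}^{-1/(2\alpha)}$ is multiplied by $\lambda_l^2$. This suggests penalizing the lower degrees less. Put
\[
a_l=\sum_{k=0}^{\lfloor(p-l)/2\rfloor}(4\alpha)^{-k},\qquad l=0,\dots,p .
\]
Since $1\le a_1<4\alpha/(4\alpha-1)$, we have
\[
\frac{4\alpha-1}{4\alpha+1}<\frac{2\alpha}{2\alpha+a_1}\le\frac{2\alpha}{2\alpha+1},
\]
with equality on the right for $p=2$. The next theorem therefore shows that a single MP model outperforms all the methods of Section \ref{sec:one}. It also shows that such a model cannot use smoothness beyond $s=1/2$ to pass the exponent $2\alpha/(2\alpha+1)$.

\begin{theorem}\label{thm:multi}
Let $|u^+|_{1/2}<\infty$.
\begin{enumerate}
\item[(a)] For $\lambda_l=N^{-\alpha a_l/(2\alpha+a_1)}$, with confidence $1-\delta$,
\[
\err(u^N_\blam)\lesssim L^pN^{-2\alpha/(2\alpha+a_1)} .
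\]
\item[(b)] If $u_p^+\ne0$, then with probability tending to one, all minimizers $u$ of \eqref{eq:mp} for all $\blam\in[0,\infty]^{p+1}$ satisfy
\[
\err(u)\gtrsim(L^{p-1}/N)^{2\alpha/(2\alpha+1)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\lambda_l=\rho^{a_l}$ with $\rho=N^{-\alpha/(2\alpha+a_1)}$. The parameters increase with $l$, and $\lambda_0\ge\rho^{4/3}\ge\lambda_*$. Since $a_p=1$ and $a_l=1+a_{l+2}/(4\alpha)$, the bound in Lemma \ref{lem:bias} is $O(L^p\rho^2)$. In particular $\norm{u_\blam-u^+}^2\lesssim L^p\rho^2/\lambda_0\to0$. By Lemma \ref{lem:sample}, \eqref{eq:order} and \eqref{eq:dim}, the squared sample error is $O(L^pN^{-1}\rho^{-a_1/\alpha})=O(L^p\rho^2)$.

(b) Put $t=(L^{p-1}/N)^{\alpha/(2\alpha+1)}$. Let $\mathcal S$ be the set of square-free $\nu$ with $|\nu|=p$ and $S_\nu\ge t$. By \eqref{eq:count}, $|\mathcal S|\asymp Nt^2$. Given inputs satisfying \eqref{eq:equiv}, the vector
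\[
\zeta=\bigl(S_\nu^{-1/2}\ip{\hA^*\bm\varepsilon,\e_\nu}\bigr)_{\nu\in\mathcal S}
\]
is Gaussian with covariance at least $\sigma^2/(4N)$ times the identity. Fix $\nu^\circ$ with $|\nu^\circ|=p$ and $u^+_{\nu^\circ}\ne0$. With probability tending to one, $\norm\zeta\ge c_0t$ for a constant $c_0>0$, and $|\ip{\hA^*\bm\varepsilon,\e_{\nu^\circ}}|\le L/\sqrt N=o(t)$.

Suppose that some minimizer has $\err(u)\le c^2t^2$ with a constant $0<c\le1$, and put $e=u-u^+$. Since $(Ue)_p=e_p$, we have $\sum_{|\nu|=p}S_\nu e_\nu^2\le c^2t^2$. In particular $|u_{\nu^\circ}|\ge|u^+_{\nu^\circ}|/2$, so $\lambda_p$ is finite. The normal equations in degree $p$ read
\[
\ip{\hA^*\bm\varepsilon,\e_\nu}=\ip{\hT e,\e_\nu}+\lambda_pu_\nu .
\]
By \eqref{eq:equiv}, $|\ip{\hT e,v}|\le2ct\norm v_{[\lambda_*]}$ for all $v$. The equation for $\nu^\circ$ thus gives $\lambda_p\lesssim ct$. The equations for $\nu\in\mathcal S$ then give
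\[
\norm\zeta\lesssim ct+\lambda_p\Bigl(\sum_{\nu\in\mathcal S}e_\nu^2/S_\nu\Bigr)^{1/2}+\lambda_p|u^+|_{1/2}\lesssim ct,
\]
with constants independent of $c$. For small $c$ this contradicts $\norm\zeta\ge c_0t$.
\end{proof}

\section{Aggregation of multiparameter models}\label{sec:agg}

\subsection{The aggregate and its rate}

Suppose that models $u^1,\dots,u^R$ have been computed from the sample. Take a second independent sample of size $N$, with sampling operator $\hA'$ and responses $y'$. Splitting one sample into halves changes only the constants. Define the aggregate by
\begin{equation}\label{eq:agg}
\tilde u=\operatorname*{argmin}_{u\in\operatorname{span}(u^1,\dots,u^R)}\ \norm{y'-\hA'u}^2+\lambda_*\norm u^2 .
\end{equation}
Its coefficients solve the $R\times R$ linear system of \cite{GHMPP}, evaluated on the second sample, with $\lambda_*\ip{u^r,u^{r'}}$ added to the Gram matrix. No condition on this matrix is needed, since every solution gives the same $\tilde u$.

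Let $\mathcal G=\{2^{-k}:0\le k\le\log_2N\}$. We use the following candidates.
\begin{itemize}
\item[(A)] For $p\le3$: the MP models $u^N_\blam$ with $\blam\in\mathcal G^{p+1}$.
\item[(B)] For any $p$: the degree-wise aggregates of Section \ref{sec:degree} with $\tau_0=\dots=\tau_p\in\mathcal G$ and order $1\le q\le L$.
\end{itemize}
Neither family depends on $s$, $\alpha$, $\sigma$ or the law of $X$. Our main result is that \eqref{eq:agg} does not saturate. Put
\[
\tau(s)=(L^{p-1}/N)^{\alpha/((2s+1)\alpha+1)} .
\]

\begin{theorem}\label{thm:main}
Let $\tilde u$ be the aggregate of family {\rm(A)} or {\rm(B)}. For every $s\ge0$, uniformly over $|u^+|_s\le1$, with confidence $1-\delta$,
\begin{equation}\label{eq:main}
\mathcal E(\tilde u)-\mathcal E(u^+)\le\err(\tilde u)\lesssim\tau(s)^{2s+1}
=\Bigl(\frac{\log^{p-1}N}{N}\Bigr)^{\frac{(2s+1)\alpha}{(2s+1)\alpha+1}} .
\end{equation}
This rate is minimax optimal: for every estimator, some target with $|u^+|_s\le1$ gives an excess risk of at least $c\,\tau(s)^{2s+1}$ with probability at least $1/2$.
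\end{theorem}

The first step of the proof is a routine oracle inequality.

\begin{lemma}\label{lem:oracle}
Let $\mathcal V$ be the span of the candidates. With confidence $1-\delta$,
\[
\err(\tilde u)\lesssim\min_{u\in\mathcal V}\err(u)+\lambda_*\norm{u^+}^2+R/N .
\]
\end{lemma}

\begin{proof}
Condition on the first sample and put $\norm v_*^2=\norm{\hA'v}^2+\lambda_*\norm v^2$. Up to a constant, the objective in \eqref{eq:agg} is $\norm{u-u^+}_*^2-2\ell(u)$, where $\ell(v)=\ip{\bm\varepsilon',\hA'v}-\lambda_*\ip{u^+,v}$. Thus the distance of $\tilde u$ from the $*$-orthogonal projection of $u^+$ onto $\mathcal V$ is the norm of $\ell$ on $(\mathcal V,\norm\cdot_*)$. This norm is at most $\norm{\Pi\bm\varepsilon'}+\sqrt{\lambda_*}\norm{u^+}$, where $\Pi$ projects onto $\hA'\mathcal V$. Now use $\E\norm{\Pi\bm\varepsilon'}^2\le\sigma^2R/N$ and \eqref{eq:equiv} for the second sample.
\end{proof}

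It remains to find a good element of $\mathcal V$. For $q\ge1$ we use the extrapolation coefficients $c_i=\prod_{k\ne i}2^k/(2^k-2^i)$, where $1\le i,k\le q$. Partial fractions give
\begin{equation}\label{eq:rich}
r_\tau(t):=\sum_{i=1}^qc_i\frac{2^i\tau}{t+2^i\tau}=\prod_{i=1}^q\frac{2^i\tau}{t+2^i\tau}\lesssim\Bigl(\frac\tau{t+\tau}\Bigr)^q .
\end{equation}
Setting $t=0$ shows that $\sum_ic_i=1$. For $q\ge s+1/2$ we obtain
\begin{equation}\label{eq:qual}
(t+\tau)\,r_\tau(t)^2\,t^{2s}\lesssim\tau^{2s+1},\qquad t\ge0 .
\end{equation}

\subsection{Quadratic and cubic models}

By Theorem \ref{thm:one}, extrapolation along the diagonal $\lambda_0=\dots=\lambda_p$ does not improve the exponent. We extrapolate separately in the low and the high degrees. Let $\blam(i,k)$ have the entries $2^i\tau$ in degrees $0$ and $1$, and $2^k\tau$ in the higher degrees.

\begin{lemma}\label{lem:cubic}
Let $p\le3$, $q\ge2s+1$ and $0<\tau\le1$. Then
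\[
\Bigl\|\sum_{i,k=1}^qc_ic_k\,u_{\blam(i,k)}-u^+\Bigr\|_{[\tau]}^2\lesssim\tau^{2s+1}|u^+|_s^2 .
\]
\end{lemma}

\begin{proof}
Both sides are sums over parity classes, so we treat each class separately. A class with at least two odd entries consists of one eigenvector $\e_\nu$. Its error is $-r_\tau(S_\nu)u^+_\nu$, and \eqref{eq:qual} applies.

Every other class is spanned by some $\e_\nu$ with $|\nu|\le1$ and, if $|\nu|+2\le p$, the vectors $\e_{\nu+2\iota_j}$, $j\ge1$. Write its elements accordingly as $(a,b)$, where $b$ may be absent. By Lemma \ref{lem:factor},
\[
\norm{\A(a,b)}^2=m\,(a+\ip{V,b})^2+\ip{Db,b},
\]
where $m=\mu^\nu$, $|V_j|\lesssim\mu_j$, and $D$ is diagonal with $D_j\asymp m\mu_j^2$. All constants are uniform in the class.

Now let $(a,b)$ be the part of $u^+$ in this class, and let $(e_a,e_b)$ be the corresponding part of $u_{\blam(i,k)}-u^+$. Put $\zeta=e_a+\ip{V,e_b}$. In the coordinates $(\zeta,e_b)$, the squared norm $\norm\cdot_{[\tau]}^2$ is at most a constant times
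\begin{equation}\label{eq:form}
(m+\tau)\zeta^2+\ip{(D+\tau)e_b,e_b}.
\end{equation}
With $\rho=2^i\tau$ and $\tau'=2^k\tau$, the normal equations are
\[
m\zeta+\rho(a+e_a)=0,\qquad m\zeta V+De_b+\tau'(b+e_b)=0 .
\]
Define $H=(D+\tau')^{-1}$, $a'=a+\tau'\ip{V,Hb}$ and $\theta=m/(1+m\ip{V,HV})$. These quantities do not depend on $\rho$. Elimination gives
\[
e_b=-\tau'Hb-m\zeta HV,\qquad m\zeta=-a'\theta\,\frac{\rho}{\theta+\rho}.
\]
Thus $(\zeta,e_b)=(0,-\tau'Hb)+\zeta\,(1,-mHV)$. The double sum turns the first term into $(0,-r_\tau(D)b)$, which is covered by \eqref{eq:qual}.

In the second term, fix $k$ and sum over $i$. This replaces $\zeta$ by $\bar\zeta=-a'\theta r_\tau(\theta)/m$. Since $\tau\le\tau'$ and $\theta\le m$, the value of \eqref{eq:form} at $\bar\zeta(1,-mHV)$ is at most
\begin{equation}\label{eq:zeta}
\frac{(m\bar\zeta)^2}\theta+\tau\bar\zeta^2\le a'^2(\theta+\tau)\,r_\tau(\theta)^2\lesssim a'^2\tau\Bigl(\frac\tau{\theta+\tau}\Bigr)^{2q-1}.
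\end{equation}
Using $x/(1+x)\le\sqrt x$ and $\sum_j\mu_j<\infty$, we get
\[
m\ip{V,HV}\lesssim\sum_j\frac{m\mu_j^2}{m\mu_j^2+\tau}\lesssim\sqrt{m/\tau}.
\]
Hence $\theta\gtrsim\min(m,\sqrt{m\tau})$, and so $\tau/(\theta+\tau)\lesssim\min(1,\tau/m)^{1/2}$. Moreover $a'^2\lesssim a^2+\norm b^2\lesssim m^{2s}|(a,b)|_s^2$. As $q-1/2\ge2s$, the right hand side of \eqref{eq:zeta} is at most $C\tau^{2s+1}|(a,b)|_s^2$. The remaining sum over $k$ has $q$ terms, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Degree-wise aggregation}\label{sec:degree}

For $p\ge4$ a parity class can contain three or more degrees, and the preceding computation does not apply. Instead we aggregate one degree at a time, starting from the highest. Fix $q$ and $\tau_0\le\dots\le\tau_p$. For $l=p,p-1,\dots,0$ proceed as follows.
\begin{enumerate}
\item Form the residuals $y^{(l)}=y-\sum_{k>l}\hA_ku_k^\sharp$.
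\item For $i=1,\dots,q$, fit to $y^{(l)}$ the MP model of degree $l$ with the parameters $(\eta_l,\dots,\eta_l,2^i\tau_l)$, where $\eta_l=\sqrt{\tau_l/N}$. Let $b_i$ be its component of degree $l$.
\item Set $u_l^\sharp=\sum_ic_ib_i$.
\end{enumerate}
We call $u^\sharp=(u_0^\sharp,\dots,u_p^\sharp)$ the \emph{degree-wise aggregate}. It requires $(p+1)q$ linear systems of the kind derived in \cite{GHMPP}. The weakly penalized lower degrees in step 2 serve to orthogonalize degree $l$, and they are discarded afterwards. The choice of $\eta_l$ balances the bias and the sampling error of this orthogonalization.

The next result does not require Assumption \ref{ass:X}. It allows each degree to have its own smoothness and its own effective dimension $\mathcal N_l(t)=\tr\A_l^*\A_l(\A_l^*\A_l+t)^{-1}$.

\begin{theorem}\label{thm:degree}
Let $\norm X\le\kappa$. Suppose that $T=U^*SU$, where $S=\operatorname{diag}(S_0,\dots,S_p)$ is block diagonal with respect to the degrees, and $U$ is bounded and block upper triangular with identity diagonal blocks. Let $u_l^+=S_l^{s_l}v_l$ with $s_l\ge0$ and $\norm{v_l}\lesssim1$. If $q\ge\max_ls_l+1/2$ and $L^4/N\le\tau_0\le\dots\le\tau_p\le1$, then with confidence $1-\delta$
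\[
\norm{u^\sharp-u^+}_{[\tau_0]}^2\lesssim\sum_{l=0}^p\Bigl(\tau_l^{2s_l+1}+\frac{\mathcal N_l(\tau_l)}N\Bigr)+\frac{L^2}N .
\]
\end{theorem}

\begin{proof}
The operator $U^{-1}$ is also bounded and upper triangular with identity diagonal blocks. Put
\[
e=u^+-u^\sharp,\qquad w=Ue,\qquad d_l=\norm{(S_l+\tau_l)^{1/2}w_l},\qquad E_l=\sum_{k>l}d_k .
\]
Then $\norm e_{[\tau_0]}^2\lesssim\sum_ld_l^2$. By downward induction it suffices to show
\begin{equation}\label{eq:step}
d_l\lesssim\tau_l^{s_l+1/2}+\sqrt{\mathcal N_l(\tau_l)/N}+L/\sqrt N+E_l .
\end{equation}
Fix $l$ and write $\tau=\tau_l$, $\eta=\eta_l$ and $H=S_l+\tau$. Note that $\lambda_*\le\eta\le\tau$. We work on the event \eqref{eq:bern} for $t=\eta$, and put $\Delta=\sqrt{L/(N\eta)}\le L^{-1/2}$.

\emph{Elimination of the lower degrees.} Let $Z$ be the restriction of $\hA$ to degrees below $l$, with $Z=0$ for $l=0$. Let $\Psi$ be the restriction of $\hA U^{-1}$ to degree $l$. Then $\hA_l=\Psi+ZV$ with a bounded deterministic operator $V$. Define
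\[
M=Z^*Z+\eta,\qquad Q=I-ZM^{-1}Z^*,\qquad\hS=\hA_l^*Q\hA_l .
\]
We have $0\preceq Q\preceq I$, $QZ=\eta ZM^{-1}$ and $\norm{Z^*QZ}\le\eta$. Minimizing over the lower degrees in step 2 gives
\begin{equation}\label{eq:bi}
(\hS+2^i\tau)\,b_i=\hA_l^*Qy^{(l)} .
\end{equation}

If $a$ has degrees below $l$ and $b\in L^2_l$, then $\ip{Ta,U^{-1}b}=\ip{SUa,b}=0$. Also $\norm{U^{-1}b}^2_{[\eta]}\lesssim\ip{Hb,b}$ and $\norm a_{[\eta]}^2\le2\ip{Ma,a}$. So \eqref{eq:bern} yields
\[
\norm{H^{-1/2}\Psi^*ZM^{-1/2}}\lesssim\Delta,\qquad\norm{H^{-1/2}(\Psi^*\Psi-S_l)H^{-1/2}}\lesssim\Delta .
\]
The first bound and the choice of $\eta$ imply
\begin{equation}\label{eq:cross}
\norm{H^{-1/2}\Psi^*QZ}+\norm{H^{-1/2}\hA_l^*QZ}\lesssim\Delta\sqrt\eta+\eta/\sqrt\tau\lesssim\sqrt{L/N}.
\end{equation}
From the identity $\hS-\Psi^*\Psi=-\Psi^*ZM^{-1}Z^*\Psi+\Psi^*QZV+V^*Z^*Q\hA_l$ we then get
\begin{equation}\label{eq:schur}
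\norm{H^{-1/2}(\hS-\Psi^*\Psi)H^{-1/2}}\lesssim\Delta^2+\sqrt{\frac L{N\tau}}\lesssim\frac L{\sqrt{N\tau}}\le\frac1L .
\end{equation}
In particular, $\hS+2^i\tau\succeq H/2$.

\emph{Decomposition of the residuals.} Let $\bar u=(u_0^+,\dots,u_l^+,e_{l+1},\dots,e_p)$, so that $y^{(l)}=\hA\bar u+\bm\varepsilon$. The components of $U\bar u$ of degree $k>l$ are $w_k$. Its component of degree $l$ is $u_l^++z$, where $z=\sum_{k>l}U_{lk}e_k$. Writing $\hA\bar u=\hA U^{-1}(U\bar u)$, we obtain
\[
y^{(l)}=\hA_l(u_l^++z)+Za+h+\bm\varepsilon,\qquad h=\hA U^{-1}(0,\dots,0,w_{l+1},\dots,w_p),
\]
for some $a$ with $\norm a\lesssim\norm{\bar u}$. Since $U^{-1}$ is triangular and the $\tau_k$ increase, $\sqrt\tau\sum_{k>l}\norm{e_k}\lesssim E_l$. Together with \eqref{eq:bern} this gives
\begin{equation}\label{eq:zah}
\sqrt\tau\norm z\lesssim E_l,\qquad\norm a\lesssim1+E_l/\sqrt\tau,\qquad\norm h\lesssim E_l .
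\end{equation}
These bounds hold pathwise, so the dependence of $a$, $z$ and $h$ on the data causes no difficulty.

\emph{The error in degree $l$.} Put $g_i=2^i\tau(S_l+2^i\tau)^{-1}u_l^+$ and $x_i=u_l^++z-g_i-b_i$. Since $w_l=u_l^++z-u_l^\sharp$, we have
\[
w_l=r_\tau(S_l)u_l^++\sum_ic_ix_i .
\]
By \eqref{eq:qual}, the first term contributes $O(\tau^{s_l+1/2})$ to $d_l$. By \eqref{eq:bi},
\[
(\hS+2^i\tau)x_i=2^i\tau z-(\hS-\Psi^*\Psi)g_i-(\Psi^*\Psi-S_l)g_i-\hA_l^*Q(Za+h+\bm\varepsilon).
\]
To bound $\norm{H^{1/2}x_i}$, we apply $(\hS+2^i\tau)^{-1/2}$ and estimate each term on the right.

The terms with $z$ and $h$ are $O(E_l)$, by \eqref{eq:zah} and $\norm{(\hS+2^i\tau)^{-1/2}\hA_l^*Q}\le1$. The term with $a$ is $O(\sqrt{L/N}+E_l)$, by \eqref{eq:cross} and \eqref{eq:zah}. The term $(\hS-\Psi^*\Psi)g_i$ contributes $O(L/\sqrt N)$, by \eqref{eq:schur} and $\norm{H^{1/2}g_i}\lesssim\sqrt\tau$.

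The vector $g_i$ is deterministic and bounded. Hence $(\Psi^*\Psi-S_l)g_i$ is a mean of centered i.i.d.\ vectors, and
\[
\E\norm{H^{-1/2}(\Psi^*\Psi-S_l)g_i}^2\lesssim N^{-1}\tr S_lH^{-1}\le\mathcal N_l(\tau)/N,
\]
where we used $S_l\preceq\A_l^*\A_l$. Finally, since $Q^2\preceq Q\preceq I$, the conditional second moment of the noise term is at most
\[
\frac{\sigma^2}N\tr\hS(\hS+\tau)^{-1}\le\frac{\sigma^2}N\tr\hA_l^*\hA_l(\hA_l^*\hA_l+\tau)^{-1}.
\]
By concavity of $B\mapsto\tr B(B+\tau)^{-1}$, the expectation of this is at most $\sigma^2\mathcal N_l(\tau)/N$. Markov's inequality and a union bound over $i$ and $l$ give \eqref{eq:step}.
\end{proof}

\begin{remark}
Adding a deterministic function to $X$ multiplies $\A$ from the right by a bounded triangular operator with identity diagonal blocks. The factorization in Theorem \ref{thm:degree} is therefore preserved, with the same $S_l$. So the theorem also covers uncentered predictors, such as profiles of vessel diameters, whenever it covers their centered versions.
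\end{remark}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix an integer $q\ge2s+1$ and choose $\tau\in\mathcal G$ within a factor two of $\tau(s)$. By \eqref{eq:dim}, $\mathcal N(\tau)/N\lesssim\tau^{2s+1}$.

In case (A), all $\blam(i,k)$ belong to the grid for large $N$. Put $u^\circ=\sum_{i,k}c_ic_ku^N_{\blam(i,k)}$. The entries of $\blam(i,k)$ lie in $[\tau,2^q\tau]$, and $\ip{\Lambda u_\blam,u_\blam}\le\ip{\Lambda u^+,u^+}$, so the population solutions are bounded. Also $\tr T(T+\Lambda)^{-1}\le\tr T(T+\tau)^{-1}\lesssim\mathcal N(\tau)$. Applying Lemma \ref{lem:sample} to these $q^2$ models and then Lemma \ref{lem:cubic}, we obtain
\begin{equation}\label{eq:explicit}
\norm{u^\circ-u^+}^2_{[\tau]}\lesssim\tau^{2s+1}.
\end{equation}
In case (B), let $u^\circ=u^\sharp$ with all $\tau_l=\tau$. Lemma \ref{lem:factor} provides the hypotheses of Theorem \ref{thm:degree} with $s_l=s$, and $\mathcal N_l(\tau)\le\tr T(T+\tau)^{-1}$. So \eqref{eq:explicit} holds again.

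In both cases $\tau\ge\lambda_*$, the number of candidates is bounded by a power of $L$, and $N\tau^{2s+1}$ grows like a positive power of $N$. Lemma \ref{lem:oracle} now gives \eqref{eq:main}.

For the lower bound, let $\mathcal S$ be the set in \eqref{eq:count} with $t=\tau$. Its cardinality is $m\asymp N\tau^{2s+1}$. Consider
\[
u^\omega=cN^{-1/2}\sum_{\nu\in\mathcal S}\omega_\nu S_\nu^{-1/2}\e_\nu,\qquad\omega\in\{0,1\}^{\mathcal S}.
\]
Then $|u^\omega|_s^2\lesssim c^2m/(N\tau^{2s+1})$, so $|u^\omega|_s\le1$ for small $c$. The quantity $\norm{\A(u^\omega-u^{\omega'})}^2$ is $c^2/N$ times the Hamming distance of $\omega$ and $\omega'$. Hence the Kullback--Leibler divergences between the laws of $2N$ observations are at most $c^2m/\sigma^2$. By the Varshamov--Gilbert bound there are at least $2^{m/8}$ words at mutual distance at least $m/8$. For small $c$, Fano's inequality shows that every test between them errs with probability at least $1/2$ for some word; see \cite[Chapter 2]{Tsybakov}. Applied to the test that selects the hypothesis nearest to the estimator, this gives an excess risk of at least $c^2m/(32N)\asymp\tau^{2s+1}$.
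\end{proof}

\begin{remark}\label{rem:strong}
The gain is larger for the recovery of the coefficient functions. By \eqref{eq:explicit}, the combination $u^\circ$, in which $\tau$ and $q$ are chosen according to $s$ and $\alpha$, satisfies
\[
\norm{u^\circ-u^+}^2\lesssim(L^{p-1}/N)^{2s\alpha/((2s+1)\alpha+1)} .
\]
This exponent tends to one as $s\to\infty$. The one-parameter exponent $(2\alpha-1)/(4\alpha+1)$ of Theorem \ref{thm:one} is always below $1/2$.
\end{remark}

\begin{remark}
Theorems \ref{thm:one} and \ref{thm:multi} concern the schemes of \cite{GHMPP,HP}, which are based on the $\LL$-norm. They do not restrict methods that build an estimate of the covariance into the penalty or the basis. Two questions remain open. For $p\ge3$, the best exponent of a single MP model has only been located between $2\alpha/(2\alpha+a_1)$ and $2\alpha/(2\alpha+1)$. For $p\ge4$, we have not decided whether the degree-wise procedure can be replaced by one linear aggregation over a grid.
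\end{remark}

\section{Toy example}\label{sec:toy}

We illustrate the rates with an infinite-dimensional version of the synthetic example in \cite{GHMPP}. Let
\[
X(t)=\sum_{k\ge0}\frac{\xi_k}{k+1}\cos(kt),\qquad t\in[0,\pi],
\]
with independent $\xi_k$ uniformly distributed on $[-\sqrt3,\sqrt3]$. Assumption \ref{ass:X} holds with $\alpha=2$. Take $p=2$, Gaussian noise, and
\[
u_0^+=2,\qquad u_1^+(t)=1+4\cos t+\cos5t,\qquad u_2^+(t,t')=\cos2t\,\cos2t' .
\]
This target has finitely many nonzero coefficients, so all our theorems apply to it, with every $s$. Table \ref{tab} lists the resulting exponents. The entries are asymptotic consequences of the theorems, not simulation results.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
& best single model & aggregation\\
\midrule
one parameter & $7/9$ & $7/9$\\
one parameter per degree & $4/5$ & $1$\\
\bottomrule
\end{tabular}
\caption{The exponent $\beta$ in the rate $N^{-\beta+o(1)}$ of $\err$ for the toy example.}
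\label{tab}
\end{table}

For the squared $\LL$-error, the one-parameter methods cannot improve on $N^{-1/3+o(1)}$. By Remark \ref{rem:strong}, for every $\epsilon>0$ a linear combination of a fixed number of MP models attains $N^{-1+\epsilon}$.

\begin{thebibliography}{99}

\bibitem{BPR} F.~Bauer, S.~Pereverzev and L.~Rosasco, On regularization algorithms in learning theory, \emph{Journal of Complexity} \textbf{23} (2007) 52--72.

\bibitem{CY} T.~T. Cai and M.~Yuan, Minimax and adaptive prediction for functional linear regression, \emph{Journal of the American Statistical Association} \textbf{107} (2012) 1201--1216.

\bibitem{CdV} A.~Caponnetto and E.~De Vito, Optimal rates for the regularized least-squares algorithm, \emph{Foundations of Computational Mathematics} \textbf{7} (2007) 331--368.

\bibitem{CJ} H.~Cardot and J.~Johannes, Thresholding projection estimators in functional linear models, \emph{Journal of Multivariate Analysis} \textbf{101} (2010) 395--408.

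\bibitem{CPX} J.~Chen, S.~Pereverzyev Jr.\ and Y.~Xu, Aggregation of regularized solutions from multiple observation models, \emph{Inverse Problems} \textbf{31} (2015) 075005.

\bibitem{FSt} S.~Fischer and I.~Steinwart, Sobolev norm learning rates for regularized least-squares algorithms, \emph{Journal of Machine Learning Research} \textbf{21}(205) (2020) 1--38.

\bibitem{FS} M.~O. Franz and B.~Sch\"olkopf, A unifying view of Wiener and Volterra theory and polynomial kernel regression, \emph{Neural Computation} \textbf{18} (2006) 3097--3118.

\bibitem{GHMPP} E.~R. Gizewski, M.~Holzleitner, L.~Mayer-Suess, S.~Pereverzyev Jr.\ and S.~V. Pereverzyev, Multiparameter regularization and aggregation in the context of polynomial functional regression, arXiv:2405.04147 (2024).

\bibitem{GK} C.~W. Groetsch and J.~T. King, Extrapolation and the method of regularization for generalized inverses, \emph{Journal of Approximation Theory} \textbf{25} (1979) 233--247.

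\bibitem{GLS} Z.-C. Guo, S.-B. Lin and L.~Shi, Distributed learning with multi-penalty regularization, \emph{Applied and Computational Harmonic Analysis} \textbf{46} (2019) 478--499.

\bibitem{HPR} U.~H\"amarik, R.~Palm and T.~Raus, Use of extrapolation in regularization methods, \emph{Journal of Inverse and Ill-Posed Problems} \textbf{15} (2007) 277--294.

\bibitem{HP} M.~Holzleitner and S.~V. Pereverzyev, On regularized polynomial functional regression, \emph{Journal of Complexity} \textbf{83} (2024) 101853.

\bibitem{KTLS} D.~Karkada, J.~Turnbull, Y.~Liu and J.~B. Simon, Predicting kernel regression learning curves from only raw data statistics, arXiv preprint (2025).

\bibitem{LGSL} Y.~Li, W.~Gan, Z.~Shi and Q.~Lin, Generalization error curves for analytic spectral algorithms under power-law decay, arXiv preprint (2024).

\bibitem{LZL} Y.~Li, H.~Zhang and Q.~Lin, On the saturation effect of kernel ridge regression, in \emph{International Conference on Learning Representations} (2023).

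\bibitem{Lin} Y.~Lin, Tensor product space ANOVA models, \emph{Annals of Statistics} \textbf{28} (2000) 734--755.

\bibitem{LP} S.~Lu and S.~V. Pereverzev, \emph{Regularization Theory for Ill-Posed Problems: Selected Topics} (De Gruyter, 2013).

\bibitem{Minsker} S.~Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, \emph{Statistics \& Probability Letters} \textbf{127} (2017) 111--119.

\bibitem{RS} J.~O. Ramsay and B.~W. Silverman, \emph{Functional Data Analysis}, 2nd edn. (Springer, 2005).

\bibitem{Rice} J.~Rice, Convergence rates for partially splined models, \emph{Statistics \& Probability Letters} \textbf{4} (1986) 203--208.

\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, 2009).

\bibitem{WL} A.~Wortsman and B.~Loureiro, Kernel ridge regression under power-law data: spectrum and generalization, arXiv preprint (2025).

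\bibitem{YM} F.~Yao and H.-G. M\"uller, Functional quadratic regression, \emph{Biometrika} \textbf{97} (2010) 49--64.

\end{thebibliography}

\end{document}
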